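\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LQD}{\mathrm{LQD}}
\newcommand{\lateqd}{\textnormal{\textsc{LateQD}}}
\newcommand{\early}{\textnormal{\textsc{EarlyQD}}}
\newcommand{\standing}{\textnormal{\textsc{StandingQD}}}
\newcommand{\rand}{\textnormal{\textsc{RandomQD}}}

\title{Tight Bounds on Packet Loss in the Shared Memory Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shared memory switch with $N$ output queues, a buffer of size $B$, uniform packets, and push-out. Its competitive analysis has concentrated on the number of transmitted packets and on the Longest Queue Drop (LQD) policy. In this work, we solve the problem of minimizing the number of \emph{lost} packets. We first show that LQD can lose $29\%$ of an arbitrarily long input on which the optimal algorithm loses fewer than $B$ packets. We then prove that, for all $N$ and $B$, the best competitive ratio for loss is exactly $k=\min\{N,\lceil B/2\rceil\}$ for deterministic algorithms and exactly the harmonic number $H_k$ for randomized algorithms against an oblivious adversary. If the optimal algorithm loses a fraction $\delta$ of the packets, our randomized algorithm loses an expected fraction of at most $\delta\ln(e/\delta)$. In the worst case over $N$ and $B$, this is optimal up to a factor $1+o(1)$ as $\delta\to0$, and the best deterministic guarantee is $\Theta(\sqrt\delta)$. Randomness can be replaced with $N-1$ extra memory cells. Moreover, one randomized algorithm achieves both the optimal loss bounds and the throughput of LQD, up to factors $1\pm\eps$ and an additive $O(B/\eps)$. Our main tool is an exact formula for the cost of maintaining a random greedy basis of a changing matroid. It also determines the randomized competitive ratio of application-controlled paging for $P$ processes with disjoint pages and a cache of size at least $2P-1$.
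\end{abstract}

\section{Introduction}\label{sec:intro}

A buffer management policy decides which packets a network element gives up when its memory runs out. In a shared memory switch, identical packets wait in $N$ output queues that draw on a common buffer of $B$ cells, so a policy has to choose the queue to drop from. Competitive analysis compares these choices with those of a clairvoyant algorithm on the worst possible input.

Hahne, Kesselman, and Mansour~\cite{HKM01,AKM08} began the competitive analysis of this architecture by proving that Longest Queue Drop (LQD) transmits at least half as many packets as the optimal algorithm. Bochkov, Davydow, Gaevoy, and Nikolenko~\cite{BDGN19} found an explicit optimal offline algorithm, \lateqd, and used it to improve the lower bounds. The competitive ratio of LQD is now known to lie between $1.4692$~\cite{DN26} and $1.6748$~\cite{AEMV24}.

These results count transmitted packets. Offline, it makes no difference whether we maximize transmissions or minimize losses, but online it does. A switch is normally provisioned so that almost all traffic can get through, and a constant ratio for throughput does not prevent a policy from losing a quarter of that traffic. This leads to a basic question: \emph{if few packets have to be lost, how many must an online policy lose?}

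In this work, we answer this question in two forms. The \emph{loss ratio} is the competitive ratio for the number of lost packets, for given $N$ and $B$. The \emph{loss rate} $\rho(\delta)$ is the largest fraction of packets that a policy loses, over all $N$ and $B$, on long inputs where the optimal algorithm loses a fraction of at most $\delta$. Throughout the paper,
\[
k=\min\{N,\lceil B/2\rceil\},\qquad H_k=1+\tfrac12+\dots+\tfrac1k,
\]
and randomized algorithms play against an oblivious adversary. Our main results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & Loss ratio & Loss rate as $\delta\to0$\\
\hline
LQD & $\infty$ (for $N\ge2$, $B\ge4$) & at least $1-1/\sqrt2\approx0.29$\\
Best deterministic algorithm & $k$ & $\Theta(\sqrt\delta)$\\
Best randomized algorithm & $H_k$ & $(1+o(1))\,\delta\ln(1/\delta)$\\
\hline
\end{tabular}
\end{center}
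The two deterministic bounds are attained by two different algorithms, and both randomized bounds by one algorithm. In terms of throughput, the last column says that as $\delta\to0$ the competitive ratio of LQD stays at least $\sqrt2$, while the best online ratio tends to $1$.

LQD fails because a queue that is served at exactly its arrival rate can hold a useless backlog forever, provided it is never the longest. Queue lengths do not reveal such a backlog, but the construction of \lateqd\ does. If every queue is served in LIFO order, each packet occupies a time interval that does not depend on the policy, and the useless packets are those with very long intervals. \lateqd\ drops the packet whose interval ends last, just as Belady's rule does in paging. Reversing time gives an online rule: drop the packet whose interval began first. We show that this rule, with the last packet of each queue protected, has the optimal deterministic loss ratio.

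Our main technical result is the randomized algorithm. It draws one random order of the ports at the start and then keeps the greedy basis, in this order, of a matroid that describes what an optimal algorithm could still be holding. We find an exact formula for the expected number of packets that this rule gives up, and both randomized upper bounds follow from it in a few lines.

We also give three extensions. First, with $N-1$ extra cells a deterministic algorithm does as well as the randomized one on every input. Second, small loss need not cost throughput: a randomized algorithm can meet our loss bounds and transmit as much as LQD on every input, up to factors $1\pm\eps$ and an additive $O(B/\eps)$. Third, the formula applies to application-controlled paging with $P$ processes and disjoint pages, where Barve, Grove, and Vitter~\cite{BGV00} placed the randomized ratio for large caches between $H_{P-1}$ and $2H_{P-1}+2$. We show that it equals $H_P$ for caches of size at least $2P-1$.

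The paper is organized as follows. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:lqd} gives the lower bounds for LQD. Sections~\ref{sec:det} and~\ref{sec:rand} construct the deterministic and randomized algorithms, and Section~\ref{sec:general} proves the matching general lower bounds. Section~\ref{sec:ext} presents the extensions, and Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

For a survey of competitive buffer management we refer to~\cite{G10}. The works~\cite{HKM01,AKM08,BDGN19,AEMV24,DN26} consider our model with the throughput objective; the constant $1.6748$ is from the revised version of~\cite{AEMV24}. From~\cite{BDGN19} we take the LIFO intervals and the parameters of the $\sqrt2$ instance, which goes back to~\cite{HKM01}. Kesselman and Mansour~\cite{KM03} studied loss for packets with different values. They found that the usual competitive ratio gives only trivial bounds in their setting and introduced a weaker measure. We are not aware of earlier bounds on the loss ratio of the shared memory switch. In networking practice, the harm done by a persistent backlog is well understood: CoDel~\cite{NJ12} detects it through the minimum queueing delay over a time window. Our algorithm \standing\ uses a similar statistic to divide memory between queues.

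Another closely related line of work is paging. There, the offline optimum is given by Belady's rule~\cite{Bel66}, and for a cache of size $K$ the best ratios are $K$ for deterministic algorithms~\cite{ST85} and $H_K$ for randomized ones~\cite{FKL91,MS91}. Our lower bounds adapt the classical adversaries from these works, and \standing\ uses the marking phases of~\cite{FKL91}. Young~\cite{You91} also studied guarantees that take the absolute fault rate into account. The matroid in Section~\ref{sec:rand} is a counterpart of the layered work functions of~\cite{KP00}. Choosing among optimal configurations by random priorities is the idea behind the paging algorithms \textsc{Equitable}~\cite{ACN00} and \textsc{OnlineMin}~\cite{BMN15}. Those algorithms rank individual pages. We rank entire queues, once and for all, and need a different analysis to bound the ratio in terms of the number of queues.

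In application-controlled paging~\cite{CFL94,BGV00,KR12}, each of $P$ processes knows the order of its own future requests, much as each queue knows the order of its LIFO departures. The known ratios are $\Theta(P)$ and $\Theta(\log P)$, and Bansal et al.~\cite{BCKPV22} extended them to weighted pages. This analogy suggests the orders of magnitude of our loss ratios, but the randomized bounds in these works are tight only up to constant factors.

\section{Model description}\label{sec:model}

\subsection{Basic model}

We use the model of~\cite{BDGN19}. In time slot $t=1,2,\ldots$, a set $\A_t$ of packets arrives, each destined for one of $N$ ports. The algorithm keeps at most $B$ of the stored and newly arrived packets and drops the rest. Then every nonempty queue transmits one packet. An instance $\tau$ is a finite sequence of arrivals with $|\tau|$ packets in total, and the switch runs until it is empty. We write $\ALG(\tau)$ for the number of packets transmitted by $\ALG$ and $\OPT(\tau)$ for the offline maximum. The corresponding losses are
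\[
L_{\ALG}(\tau)=|\tau|-\ALG(\tau),\qquad L^*(\tau)=|\tau|-\OPT(\tau).
\]
We omit $\tau$ when it is clear from context.

\begin{definition}
For fixed $N$ and $B$, the \emph{loss ratio} of $\ALG$ is the infimum of all $c$ for which there is a constant $\beta$ with $\E L_{\ALG}\le cL^*+\beta$ on every instance. For an algorithm defined for all $N$ and $B$, and for $0<\delta\le1$, the \emph{loss rate} is
\[
\rho_{\ALG}(\delta)=\sup_{N,B}\ \lim_{n\to\infty}\ \sup\left\{\frac{\E L_{\ALG}(\tau)}{|\tau|}\ :\ |\tau|\ge n,\ L^*(\tau)\le\delta|\tau|\right\}.
\]
\end{definition}

\subsection{Packets as intervals}

We order packets by age, breaking ties within a slot in a fixed way. Following~\cite{BDGN19}, consider a \emph{reference switch} with an infinite buffer in which every port is a stack and transmits its youngest packet. Packet $p$ arrives in slot $b_p$ and \emph{departs} from the reference switch in slot $e_p$; let $I_p=[b_p,e_p]$. We denote by $D_t=\{p:e_p=t\}$ the packets that depart in slot $t$ and by $W_t=\{p:b_p\le t<e_p\}$ the packets that wait after it. Both sets are known online in slot $t$. Intervals of the same port are nested:
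\begin{equation}\label{eq:nest}
\text{if $q$ lies below $p$ in a stack in some slot, then $b_q\le b_p$ and $e_p<e_q$.}
\end{equation}

A set of packets is \emph{feasible} if every slot lies in at most $B$ of their intervals. A \emph{plan} is a sequence of sets $X_0=\emptyset,X_1,X_2,\ldots$ such that
\[
X_t\subseteq(X_{t-1}\cup\A_t)\cap(W_t\cup D_t),\qquad |X_t|\le B.
\]
The \emph{value} of a plan is $\sum_t|X_t\cap D_t|$.

Since packets are uniform, we may assume that an algorithm transmits the youngest packet of a queue and drops the oldest one. By induction, each of its queues is then a top segment of the corresponding reference stack, and it can transmit $p$ only in slot $e_p$. In particular, the sets that it keeps form a plan whose value is its throughput. We use this convention whenever we analyze a given algorithm.

\begin{lemma}\label{lem:plan}
Every plan yields an algorithm that transmits at least as many packets as the value of the plan, and this algorithm is online if the plan is. Moreover, $\OPT(\tau)$ is the maximum size of a feasible set.
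\end{lemma}
\begin{proof}
In slot $t$, keep those packets of $X_t$ that have not been transmitted yet, and serve the queues in LIFO order. A packet $p\in X_t\cap D_t$ belongs to $X_s$ for all $s\in I_p$, so it is never dropped. Either it is transmitted before slot $t$, or it is the youngest in its queue in slot $t$. This proves the first claim. A feasible set $Y$ gives the plan $X_t=\{p\in Y:t\in I_p\}$ of value $|Y|$. Conversely, under our convention the packets transmitted by any algorithm form a feasible set.
\end{proof}

We will also use the following known fact about intervals~\cite{CL95,FN95}.

\begin{lemma}\label{lem:greedy}
Scan a family of intervals in nondecreasing order of right endpoints, accepting an interval whenever the accepted set remains feasible. The resulting set $F$ is a maximum feasible set.
\end{lemma}
\begin{proof}
Let $Y$ be a maximum feasible set that agrees with $F$ for the longest initial part of the scan, and suppose that they first disagree on $p$. Then $p\in F\setminus Y$, since a rejected interval is incompatible with those accepted before it. Let $s$ be the first slot covered more than $B$ times by $Y+p$. Since $F$ is feasible, some $q\in Y$ that is scanned after $p$ covers $s$. As $e_q\ge e_p$, the interval $I_q$ contains all overloaded slots. Hence $Y-q+p$ is a maximum feasible set that agrees with $F$ for longer, a contradiction.
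\end{proof}

\section{Lower bounds for LQD}\label{sec:lqd}

While more than $B$ packets are stored, $\LQD$ drops a packet from a longest queue.

\begin{theorem}\label{thm:lqd}
Under any tie-breaking rule, the loss ratio of $\LQD$ is infinite for all $N\ge2$ and $B\ge4$. Moreover, for every $\eps>0$ there are $N$, $B$, and arbitrarily long instances with $L^*<B$ and $L_{\LQD}\ge(1-1/\sqrt2-\eps)|\tau|$. In particular, $\rho_{\LQD}(\delta)\ge1-1/\sqrt2$ for every $\delta>0$.
\end{theorem}
\begin{proof}
For the first claim, port $1$ receives two packets in slot $1$ and one packet in each later slot. Port $2$ receives a burst of $B-1$ packets every $B-1$ slots, starting in slot $1$. Since $B-1>2$, $\LQD$ drops one packet from every burst. An algorithm that drops one packet from port $1$ in slot $1$ never has to drop again.

For the second claim, take a large integer $h$ and let
\[
a=\lceil(1+\sqrt2)h\rceil,\qquad B=ah+\tfrac{h(h+1)}2,\qquad g=\max\left\{w\in\mathbb N: a+\tfrac{w(w+1)}2\le B\right\}.
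\]
Then $g\ge h$, and $g/h\to1+\sqrt2$ as $h\to\infty$. We use $a$ \emph{steady} ports and $g$ \emph{burst} ports. Each steady port receives $h$ packets in slot $1$ and one packet in each later slot. In slot $t$, the burst port $j\in\{1,\ldots,g\}$ with $j\equiv t\pmod g$ receives $g$ packets. In addition, in slot $1$ the burst ports $2,\ldots,h$ receive $1,\ldots,h-1$ packets respectively.

By induction, after the arrivals of each slot $\LQD$ has $a$ steady queues of length $h$, burst queues of lengths $1,\ldots,h-1$, and one new burst of length $g$. The new burst is the unique longest queue until it is cut down to $h$ packets, and at that point exactly $B$ packets remain. Thus, in each slot after the first, $\LQD$ loses $g-h$ packets while $a+g$ arrive, and
\[
\frac{g-h}{a+g}\longrightarrow\frac{\sqrt2}{2+2\sqrt2}=1-\frac1{\sqrt2}.
\]
Another algorithm drops, in slot $1$, the additional packets of the burst ports and $h-1$ packets of each steady port. These are fewer than $B$ packets. It then never needs more than $a+g(g+1)/2\le B$ cells, so it loses nothing else.
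\end{proof}

\section{Explicit construction of deterministic algorithms}\label{sec:det}

\subsection{Optimal loss ratio}

\begin{definition}
The algorithm \early\ serves every queue in LIFO order. While more than $B$ packets are stored, it drops the oldest packet among all queues of length at least $2$. If there is no such queue, it drops an arbitrary packet.
\end{definition}

Equivalently, in slot $t$ \early\ drops the oldest stored packet outside $D_t$, and it drops a packet of $D_t$ only if nothing else is left.

\begin{theorem}\label{thm:early}
For all $N$ and $B$ and every instance, $L_{\early}\le kL^*$.
\end{theorem}
\begin{proof}
Among the maximum feasible sets, let $Y$ have the smallest total length of intervals. Exchanging one packet for another shows that
\begin{equation}\label{eq:closed}
\text{if $q\in Y$ and $I_p\subsetneq I_q$, then $p\in Y$.}
\end{equation}
We call the $L^*$ packets outside $Y$ \emph{excess} packets, and we call a packet of $Y$ dropped by \early\ a \emph{mistake}. Let $X_t$ be the set kept by \early\ in slot $t$. Going through the mistakes in the order in which they are dropped, we charge a mistake $q$ of port $j$, dropped in slot $t$, to an \emph{available} excess packet $p\in X_t$. Here $p$ is available if
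\begin{itemize}
\item $p\in D_t$, and $p$ has not yet been charged in slot $t$; or
\item $p\notin D_t$, and $p$ has not yet been charged by a mistake of port $j$.
\end{itemize}
Note that if $X_t$ contains a packet $p\notin D_t$, then every packet dropped in slot $t$ lies outside $D_t$ and is older than $p$.

First, we show that an available packet exists. Let $Z=\{y\in Y\setminus X_t: t\in I_y\}$, so that $q\in Z$. Since $|X_t|=B$ and $|X_t\cap Y|\le B-|Z|$, the set $X_t$ contains at least $|Z|$ excess packets. Each unavailable one, $p$, is blocked by the charge of an earlier mistake $q'$, and different packets are blocked by different mistakes. It therefore suffices to show that $q'\in Z$. This is clear if $q'$ was dropped in slot $t$. Otherwise $p\notin D_t$, and $q'$ is a packet of port $j$ that was dropped in a slot $t'<t$ with $p\in X_{t'}$. As $q$ is older than $p$, it had arrived by slot $t'$, and it was kept in that slot. So $q'$ lay below $q$, and~\eqref{eq:nest} gives $e_{q'}>e_q\ge t$. Thus $q'\in Z$.

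Next, we count the losses attributed to an excess packet $p$. It may be dropped, or it may be charged once in slot $e_p$. It cannot be both, since in the latter case it is transmitted. All its other charges come from distinct ports. Suppose that there are $c\ge1$ of them, and let $s=b_p$. Each comes from a packet $q\in Y$ that is older than $p$ and has $e_q>s$. By~\eqref{eq:nest} and~\eqref{eq:closed}, the port of $q$ differs from the port of $p$, so $c\le N-1$. For the same reason, $Y$ contains the packet that departs from the port of $q$ in slot $s$. Finally, the packet that departs from the port of $p$ in slot $s$ has the interval $[s,s]\subsetneq I_q$, so it is in $Y$ as well. We have found $2c+1$ packets of $Y$ whose intervals contain $s$, so $c\le\lfloor(B-1)/2\rfloor=\lceil B/2\rceil-1$. Hence $c\le k-1$, and each excess packet accounts for at most $k$ losses.
\end{proof}

\subsection{Optimal order of the loss rate}

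To obtain a bound that does not depend on $N$ and $B$, we apply the rule of $\LQD$ only to the backlog that has stayed in the buffer for a while.

\begin{definition}
The algorithm \standing\ serves every queue in LIFO order; packets arrive unmarked. While more than $B$ packets are stored, it repeats the following step. If no stored packet is marked, it marks all stored packets and begins a new \emph{phase}. Then it drops the oldest packet of a queue with the largest number of marked packets.
\end{definition}

The marked packets are the oldest in their queues, and their number in a queue is the minimum length of that queue since the phase began. So \standing\ needs only one counter per port.

\begin{theorem}\label{thm:standing}
For all $N$ and $B$ and every instance, $L_{\standing}\le2L^*+2\sqrt{L^*|\tau|}$. In particular, $\rho_{\standing}(\delta)\le2\delta+2\sqrt\delta$.
\end{theorem}
\begin{proof}
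Fix a maximum feasible set $Y$. A packet \emph{belongs} to a phase if it is stored just before one of the drops of this phase. A packet that survives until the next phase gets marked and is gone before the phase after that, so it belongs to at most two phases. Consider a phase, and let $m$ be the number of packets outside $Y$ that belong to it. Let $t_0$ and $t_1$ be the slots of its first and last drops, and let $S=\sum_{t_0\le s<t_1}|D_s|$. Over all phases, $\sum m\le2L^*$ and $\sum S\le|\tau|$.

Let $Z_s$ be the set of packets $q$ that are dropped in this phase, in slot $s$ or earlier, and have $e_q\ge s$. We claim that $|Z_s|\le m$. Suppose that the last packet of $Z_s$ is dropped in slot $t$. Just after this drop, at least $B$ packets are stored. Together with $Z_s$, they make at least $B+|Z_s|$ packets that belong to the phase and whose intervals contain $t$. At most $B$ of them are in $Y$, which proves the claim.

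In particular, at most $m$ packets dropped in the phase have $e_q\ge t_1$. Let $n$ be the number of the other dropped packets, and let $q$ be the $j$th of them counted from the end, dropped in slot $t$. Just before this drop, let queue $i$ have $\theta_i$ marked packets. Then $\sum_i\theta_i\ge j$, because every packet dropped in the phase was marked at its beginning. The packet $q$ is at the bottom of a queue of length at least $\max_i\theta_i$, so $e_q\ge t+\max_i\theta_i-1$. Reference stack $i$ transmits in each of the slots $t,\ldots,t+\theta_i-1$. Therefore $\sum_{s=t}^{e_q}|D_s|\ge j$. Summing over these $n$ packets gives
\[
\frac{n^2}2\le\sum_{t_0\le s<t_1}|Z_s|\,|D_s|\le mS.
\]
Thus the phase loses at most $m+\sqrt{2mS}$ packets. It remains to sum over the phases and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Explicit construction of the optimal randomized algorithm}\label{sec:rand}

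\subsection{Random greedy bases}

We begin with an abstract statement; see~\cite{Oxl11} for matroid terminology. Suppose that every element has a color from $\{1,\ldots,N\}$ and that the elements of each color are linearly ordered.

\begin{definition}
A \emph{matroid process} is a finite sequence of matroids that starts and ends with the empty matroid. If the current matroid has ground set $E$ and rank function $r$, the next one is obtained by one of three operations:
\begin{itemize}
\item \emph{insertion}: a new element is added as a coloop;
\item \emph{truncation}, allowed if $r(E)\ge1$: the new rank function is $\min\{r(X),r(E)-1\}$;
\item \emph{removal} of an element $p$ that is the first of its color in $E$: the new matroid is the contraction by $p$, with rank function $r(X+p)-r(p)$ on $E-p$.
\end{itemize}
\end{definition}

Given an order $\pi$ of the colors, we sort the elements by $\pi$ and then by the order within each color. The \emph{greedy basis} $G$ consists of the elements that are not spanned by the elements preceding them. We call the removal of $p$ a \emph{hit} if $p\in G$ just before the removal, and a \emph{miss} otherwise.

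An insertion adds the new element to $G$, and a truncation deletes the last element of $G$. After the removal of $p$, an element belongs to the greedy basis only if it was not spanned by $p$ and its predecessors, so the new basis is a subset of $G-p$. Hence \emph{an element enters the greedy basis only when it is inserted}.

\begin{lemma}\label{lem:main}
Consider a matroid process with $n$ insertions and $T$ truncations, and suppose that just before every truncation the matroid has a basis with at most $\kappa$ colors. If $\pi$ is uniformly random and independent of the process, then the expected number of misses is at most
\[
T\cdot\min\{H_\kappa,\ 1+\ln(n/T)\},
\]
where this expression is understood as $0$ for $T=0$.
\end{lemma}
\begin{proof}
For a nonempty set of colors $C$, let $E_C$ be the current elements with colors in $C$, and define
\[
h(C)=r(E)-r(E\setminus E_C),\qquad \mu(C)=\frac{(|C|-1)!\,(N-|C|)!}{N!}.
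\]
Let $C_\pi(i)$ consist of the color $i$ and all colors after it in $\pi$. Then $\Pr[C_\pi(i)=C]=\mu(C)$ for every $i\in C$. In particular, $\sum_{C\ni i}\mu(C)=1$.

The three operations change $h(C)$ as follows.
\begin{itemize}
\item An insertion increases $h(C)$ by $1$ if its color is in $C$, and otherwise does not change it.
\item A truncation replaces $h(C)$ with $\max\{h(C)-1,0\}$.
\item The removal of $p$ replaces $h(C)$ with $r(E)-r\big((E\setminus E_C)\cup\{p\}\big)$. So $h(C)$ decreases by $1$ if $p$ is not spanned by $E\setminus E_C$, and otherwise does not change. It can decrease only if the color of $p$ is in $C$.
\end{itemize}
Let $n(C)$, $T(C)$, and $U(C)$ be the numbers of insertions, truncations, and removals that change $h(C)$. Since $h(C)$ starts and ends at zero, $n(C)=T(C)+U(C)$.

When an element $p$ of color $i$ is removed, its predecessors are exactly $E\setminus E_{C_\pi(i)}$. So the removal is a hit if and only if it decreases $h(C_\pi(i))$. It follows that the expected number of hits is $\sum_C\mu(C)U(C)$. The total number of removals is $n=\sum_C\mu(C)n(C)$. Subtracting, we obtain the exact formula
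\begin{equation}\label{eq:exact}
\E[\text{number of misses}]=\sum_{C\ne\emptyset}\mu(C)\,T(C).
\end{equation}

For the first bound, consider a truncation and a basis whose colors are $i_1,\ldots,i_\ell$, where $\ell\le\kappa$. If $C$ contains none of these colors, then $h(C)=0$. The sets $C$ that contain $i_j$ but none of $i_1,\ldots,i_{j-1}$ have total weight
\[
\Pr[\,i_j\text{ comes after }i_1,\ldots,i_{j-1}\text{ in }\pi\,]=1/j.
\]
Hence each truncation contributes at most $H_\kappa$ to~\eqref{eq:exact}.

For the second bound, we use $T(C)\le\min\{T,n(C)\}$. The sets of size $j$ have equal weights that sum to $1/j$, and the average of $n(C)$ over them is $jn/N$. By concavity, and since $T\le n$, the sum in~\eqref{eq:exact} is at most
\[
\sum_{j=1}^N\min\left\{\frac Tj,\frac nN\right\}\le\int_0^N\min\left\{\frac Tx,\frac nN\right\}dx=T+T\ln\frac nT.\qedhere
\]
\end{proof}

The weights $\mu$ come from cooperative game theory. The expected number of elements of color $i$ in $G$ is the Shapley value of $i$ in the game $h$, and $\sum_C\mu(C)h(C)$ is the potential of Hart and Mas-Colell~\cite{HM89}.

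\subsection{The algorithm}

We now represent the switch as a matroid process. The elements are packets, the colors are ports, and the packets of a port are ordered from youngest to oldest.

Let $F$ be the maximum feasible set from Lemma~\ref{lem:greedy}, where packets with equal $e_p$ are scanned from oldest to youngest. Let $F_t=\{p\in F:e_p\le t\}$ and $m_t=|F\cap D_t|$. Both can be computed online in slot $t$. We call a set $X\subseteq W_t$ independent if every slot $s\le t$ lies in at most $B$ intervals of $F_t\cup X$, that is, if
\begin{equation}\label{eq:matroid}
|\{p\in X:b_p\le s\}|\le B-|\{p\in F_t:s\in I_p\}|\qquad\text{for all }s\le t.
\end{equation}
These are cardinality constraints on a chain of nested sets, so they define a matroid $M_t$ on $W_t$. The constraint for $s=t$ reads $|X|\le B-m_t$. Informally, the independent sets are the sets of waiting packets that can be kept without giving up any of the optimal transmissions made so far.

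\begin{lemma}\label{lem:process}
The following operations turn $M_{t-1}$ into $M_t$.
\begin{enumerate}[(1)]
\item Remove the packets of $D_t\setminus\A_t$ in the order of the scan.
\item Truncate while the rank exceeds $B-m_t$.
\item For each $p\in D_t\cap\A_t$, insert $p$, truncate once if $p\notin F$, and remove $p$.
\item Insert the packets of $\A_t\setminus D_t$ one by one, truncating whenever the rank exceeds $B-m_t$.
\end{enumerate}
Over all slots, they form a matroid process with $|\tau|$ insertions and $L^*$ truncations. A packet is a non-loop when it is removed if and only if it belongs to $F$. Just before every truncation, every basis has at most $k$ colors.
\end{lemma}
\begin{proof}
A removed packet is at the top of its reference stack, so it is the first of its color. During step~(1) we maintain the following invariant: a set is independent if and only if, together with the packets accepted by the scan so far, it covers each slot $s\le t-1$ at most $B$ times. Let $p$ be the next packet to be removed. Slot $t$ imposes no additional constraint on accepting $p$, because every interval scanned so far that contains $t$ also contains $t-1$. So $p$ is accepted if and only if it is a non-loop. In both cases, contracting $p$ preserves the invariant.

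In step~(3), the packet $p$ has the interval $[t,t]$. It is rejected only if $m_t=B$, and then the rank after step~(2) is zero. So this step leaves the matroid unchanged, and $p$ is removed as a non-loop if and only if $p\in F$. The packets of $\A_t$ do not cover slots before $t$. Hence it remains to add the new waiting packets as coloops and to impose the constraint $|X|\le B-m_t$. This is what steps~(2) and~(4) do, and the result is $M_t$.

The rank increases with each insertion and decreases with each truncation and each removal of a non-loop. So the number of truncations is $|\tau|-|F|=L^*$.

To count colors, we first show that the non-loops of $M_t$ have at most $m_t$ colors. If $q$ is a non-loop, then $F_t$ covers every slot of $[b_q,t]$ at most $B-1$ times. The packet that departs from the port of $q$ in slot $t$ has its interval inside $[b_q,t]$, so the scan accepted it. Thus every such color is the color of a packet in $F\cap D_t$.

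Before a truncation in step~(2), a basis is independent in $M_{t-1}$, so it has at most $\min\{m_{t-1},B-m_{t-1}\}$ colors. Before a truncation in step~(3), or in step~(4) with $m_t=B$, the rank is $1$. Before a truncation in step~(4) with $m_t<B$, a basis has $B-m_t+1$ elements. They remain non-loops in $M_t$, because the remaining truncations of this step leave the rank positive. So the basis has at most $\min\{m_t,B-m_t+1\}$ colors. In every case the number of colors is at most $\lceil B/2\rceil$, and it is also at most $N$.
\end{proof}

\begin{definition}
The algorithm \rand\ chooses a uniformly random order $\pi$ of the ports before the first slot and maintains the greedy basis in the process of Lemma~\ref{lem:process}. It follows, as in Lemma~\ref{lem:plan}, the plan in which $X_t$ consists of the greedy basis of $M_t$ and the packets whose removals in slot $t$ are hits.
\end{definition}

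This is indeed a plan. An element enters the greedy basis only when it is inserted, so $X_t\subseteq X_{t-1}\cup\A_t$. The basis has at most $B-m_t$ elements, and there are at most $m_t$ hits because a hit removes a non-loop. The plan is online, and by~\eqref{eq:matroid} it can be computed in polynomial time.

\begin{theorem}\label{thm:rand}
For all $N$ and $B$ and every instance,
\[
\E L_{\rand}\le L^*\cdot\min\left\{H_k,\ 1+\ln\frac{|\tau|}{L^*}\right\},
\]
where the right-hand side is $0$ for $L^*=0$. In particular, $\rho_{\rand}(\delta)\le\delta\ln(e/\delta)$.
\end{theorem}
\begin{proof}
The value of the plan is the number of hits, so the loss is at most the number of misses. The process does not depend on $\pi$, and by Lemma~\ref{lem:process} we can apply Lemma~\ref{lem:main} with $n=|\tau|$, $T=L^*$, and $\kappa=k$. The last claim follows because $x\ln(e/x)$ increases on $(0,1]$.
\end{proof}

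\section{General lower bounds on online algorithms}\label{sec:general}

All our general lower bounds use one family of instances. Since $2k\le B+1$, we can write $B+1=\ell_1+\dots+\ell_k$ with integers $\ell_i\ge2$. We use $k$ ports and divide time into \emph{rounds} of $\max_i\ell_i$ slots. In slot $1$, port $i$ receives $\ell_i$ packets. In each round, the adversary \emph{probes} some of the ports.
\begin{itemize}
\item A port that is not probed receives one packet in every slot of the round after the first, and one packet in the first slot of the next round.
\item A probed port $i$ receives nothing in the round after its first slot, and $\ell_i$ packets in the first slot of the next round.
\end{itemize}
The arrivals end with the first slot of round $R+1$, in which no port is probed. Reference stack $i$ never holds more than $\ell_i$ packets, and it holds exactly $\ell_i$ in the first slot of every round. In each of the first $R$ rounds, its bottom packet departs if and only if port $i$ is probed.

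We split the rounds into \emph{phases}, ending a phase as soon as each of the $k$ ports has been probed in it. The last phase is incomplete.

\begin{lemma}\label{lem:hard}
On these instances, $L^*$ is at most the number of phases. For every deterministic online algorithm, each round has a \emph{weak} port, determined by the probes of earlier rounds, such that the algorithm's loss is at least the number of rounds in which the weak port is probed.
\end{lemma}
\begin{proof}
In a complete phase, choose a port that is first probed in its last round. In the last phase, choose a port that is not probed. Discard the packet that is at the bottom of the chosen stack when the phase begins. A slot of the phase lies in $B+1$ intervals only if every stack $i$ holds $\ell_i$ packets, and then one of these is the discarded packet. So the remaining packets form a feasible set.

In the first slot of a round the stacks hold $B+1$ packets, and the online algorithm keeps a top segment of each. Hence it lacks the bottom packet of some stack, and we call this port weak. The probes of the current round have not affected the input yet. If the weak port is probed, this lost packet departs during the round, so no packet is counted twice.
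\end{proof}

\begin{theorem}\label{thm:ratio}
For all $N$ and $B$, every deterministic online algorithm has loss ratio at least $k$, and every randomized online algorithm has loss ratio at least $H_k$.
\end{theorem}
\begin{proof}
Against a deterministic algorithm, we probe only the weak port in each round. A complete phase then has at least $k$ rounds, so
\begin{equation}\label{eq:det}
L_{\ALG}\ge R,\qquad L^*\le R/k+1.
\end{equation}

Against a randomized algorithm, we fix $\eta>0$ and probe each port in each round independently with probability $1-e^{-\eta}$. The length of a phase is distributed as the maximum of $k$ independent exponential variables with rate $\eta$, rounded up. So the lengths are independent and identically distributed, with mean at least $H_k/\eta$. Applying Lemma~\ref{lem:hard} for each outcome of the algorithm's coins, and using the law of large numbers, we get
\begin{equation}\label{eq:rand}
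\E L_{\ALG}\ge(1-e^{-\eta})R,\qquad\limsup_{R\to\infty}\frac{L^*}R\le\frac\eta{H_k}\quad\text{almost surely}.
\end{equation}
As $L^*\le R+1$, the second bound also holds for $\E L^*/R$. Thus the loss ratio is at least $H_k(1-e^{-\eta})/\eta$, which tends to $H_k$ as $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:rate}
As $\delta\to0$, every deterministic online algorithm has $\rho(\delta)\ge(1-o(1))\sqrt{\delta/2}$, and every randomized online algorithm has
\[
\rho(\delta)\ge\delta\left(\ln\tfrac1\delta-2\ln\ln\tfrac1\delta-O(1)\right).
\]
\end{theorem}
\begin{proof}
Take $N=k$ and $B=2k-1$. Then all $\ell_i=2$, and $|\tau|=2k(R+1)$ regardless of the probes.

In the deterministic case, let $k=\lfloor(2\delta)^{-1/2}\rfloor+1$, so that $1/(2k^2)<\delta$. By~\eqref{eq:det}, for large $R$ we have $L^*\le\delta|\tau|$, while $\liminf_{R\to\infty}L_{\ALG}/|\tau|\ge1/(2k)$.

In the randomized case, let
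\[
\Lambda=\ln(1/\delta),\qquad k=\lfloor1/(\delta\Lambda^2)\rfloor,\qquad\eta=2\delta k(H_k-1)=O(1/\Lambda).
\]
Since $\eta/(2kH_k)<\delta$, it follows from~\eqref{eq:rand} that $L^*\le\delta|\tau|$ with probability tending to $1$ as $R\to\infty$. The remaining instances contribute a vanishing amount to the expectation of $L_{\ALG}/|\tau|\le1$. Therefore
\[
\rho(\delta)\ge\frac{1-e^{-\eta}}{2k}\ge\delta(H_k-1)\left(1-\frac\eta2\right)=\delta\big(\Lambda-2\ln\Lambda-O(1)\big).\qedhere
\]
\end{proof}

Theorems~\ref{thm:lqd}--\ref{thm:rate} together prove all entries of the table in Section~\ref{sec:intro}.

\section{Extensions}\label{sec:ext}

\subsection{Extra memory instead of randomness}

\begin{theorem}\label{thm:derand}
There is a deterministic online algorithm with a buffer of size $B+N-1$ whose loss on every instance is at most the expected loss of \rand\ with a buffer of size $B$.
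\end{theorem}
\begin{proof}
We simulate \rand\ for all $N!$ orders. Fix a port, and let $a_t$ be the number of its arrivals in slot $t$. Let $x_t$ be the expected length of its queue just before the transmission of slot $t$, and let $u_t$ be the probability that it transmits. Then $u_t\le\min\{1,x_t\}$ and $x_{t+1}\le x_t-u_t+a_{t+1}$. Define
\[
f_1=x_1,\qquad v_t=\min\{1,f_t\},\qquad f_{t+1}=\min\{x_{t+1},\ f_t-v_t+a_{t+1}\}.
\]
The deterministic algorithm keeps $\lceil f_t\rceil$ packets in this queue. This is possible because $\lceil f_{t+1}\rceil\le\max\{\lceil f_t\rceil-1,0\}+a_{t+1}$. The values $x_t$ sum to at most $B$ over the ports, so fewer than $B+N$ cells are used.

Let $d_t=x_t-f_t\ge0$. We have $d_t+v_t\ge\min\{1,x_t\}\ge u_t$, and hence
\[
d_{t+1}\le\max\{0,\ d_t+v_t-u_t\}=d_t+v_t-u_t.
\]
As $d_1=0$, summation gives $\sum_tv_t\ge\sum_tu_t$. The deterministic algorithm transmits a whole packet whenever $v_t>0$, which proves the theorem.
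\end{proof}

Thus $N-1$ extra cells reduce the deterministic loss ratio from $k$ to at most $H_k$. When the buffer is large, we can take these cells from the buffer itself.

\begin{corollary}
Let $B\ge N$. There is a deterministic online algorithm with a buffer of size $B$ that loses at most $|\tau|\,\delta'\ln(e/\delta')$ packets on every instance with $L^*\le\delta|\tau|$, where $\delta'=\min\{1,\ \delta+(N-1)/B\}$.
\end{corollary}
\begin{proof}
Interval graphs are perfect, so a feasible set splits into $B$ classes of pairwise disjoint intervals. Discarding the $N-1$ smallest classes shows that the optimal loss with $B-N+1$ cells is at most $\delta'|\tau|$. Now apply Theorems~\ref{thm:rand} and~\ref{thm:derand} with this buffer size.
\end{proof}

\subsection{Keeping the throughput of LQD}

Under heavy overload, a bound on loss says little about throughput. We obtain both guarantees by switching between two plans, in the spirit of the method of Blum and Burch~\cite{BB00} for combining online algorithms. Fix a deterministic tie-breaking rule for $\LQD$.

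\begin{theorem}\label{thm:both}
For every $0<\eps\le1$ there is a randomized online algorithm $\ALG$ with a buffer of size $B$ such that on every instance
\begin{align*}
\E\,\ALG(\tau)&\ge(1-\eps)\,\LQD(\tau)-8B/\eps,\\
\E L_{\ALG}(\tau)&\le(1+\eps)\,L^*\min\{H_k,\ 1+\ln(|\tau|/L^*)\}+8B/\eps.
\end{align*}
\end{theorem}
\begin{proof}
Condition on $\pi$. Let $X^1$ and $X^2$ be the plans of \rand\ and $\LQD$, with values $V_1$ and $V_2$. To follow plan $i$ in slot $t$ means to set $X_t=X^i_t\cap(X_{t-1}\cup\A_t)$. Until the next switch, any packet of $X_t^i\setminus X_t$ was already in plan $i$ in the first slot after the last switch. So each switch costs at most $B$ in value.

Let $\Delta_t=\sum_{s\le t}\big(|X^2_s\cap D_s|-|X^1_s\cap D_s|\big)$; this quantity changes by at most $B$ per slot. Choose $j$ uniformly from $\{1,\ldots,J\}$, where $J=\lceil5/\eps\rceil$. We start with plan $1$, switch to plan $2$ after a slot with $\Delta_t\ge jB$, and switch back after a slot with $\Delta_t\le(j-1)B$. Let $n_j$ be the number of completed periods on plan $2$.

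The value we obtain is at least $V_1$, plus the increments of $\Delta$ over the periods on plan $2$, minus $B$ per switch. A completed period begins with $\Delta<(j+1)B$ and ends with $\Delta>(j-2)B$, so together with its two switches it costs at most $5B$. If we finish on plan $1$, then $V_2-V_1<jB$. If we finish on plan $2$, then $V_2>V_1$, and the last period with its switch contributes at least $V_2-V_1-(j+2)B$. In both cases, the value is at least
\[
\max\{V_1,V_2\}-5Bn_j-(J+2)B.
\]
Before each period on plan $2$, the sequence $\Delta$ crosses the interval $[(j-1)B,jB]$ upwards. These intervals have disjoint interiors, so
\[
\sum_{j=1}^JBn_j\le\sum_t\max\{\Delta_t-\Delta_{t-1},0\}\le\min\{V_2,\ |\tau|-V_1\}.
\]
Averaging over $j$, we get an expected value of at least $\max\{V_1,V_2\}-\eps\min\{V_2,|\tau|-V_1\}-8B/\eps$. Finally, $V_2=\LQD(\tau)$, and $|\tau|-V_1$ is the number of misses, whose expectation was bounded in the proof of Theorem~\ref{thm:rand}.
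\end{proof}

\subsection{Application-controlled paging}

In this problem~\cite{BGV00}, $P$ processes with disjoint sets of pages share an initially empty cache of size $K$. The request sequence of each process is known in advance. An oblivious adversary interleaves these sequences, and the interleaving is revealed online. The cost is the number of page faults, and we denote its offline minimum on the same interleaving by $f^*$.

\begin{theorem}\label{thm:paging}
There is a randomized online algorithm with at most $H_{\min\{P,K\}}f^*+K$ expected faults. If $P\ge2$ and $K\ge2P-1$, no randomized online algorithm has a competitive ratio below $H_P$.
\end{theorem}
\begin{proof}
We define a matroid process whose colors are the processes. On a request to page $v$, we remove the element of $v$ if there is one, truncate if the rank is $K$, and insert a new element for $v$. The elements of a color are ordered by the next request to their page, with pages that are not requested again coming last. The algorithm knows this order, and a removed element is the first of its color. At the end we remove all remaining elements in order.

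The algorithm caches the pages of the greedy basis. The basis has at most $K$ elements and gains only the requested page. Every hit before the final removals is a cache hit, and at most $K$ of the final removals are hits. By Lemma~\ref{lem:main}, the expected number of faults is at most $H_{\min\{P,K\}}T+K$, where $T$ is the number of truncations.

It remains to show that $T\le f^*$. An element corresponds to the open interval between a request and the next request to the same page. The cache hits of an offline algorithm give a family of such intervals that covers each request at most $K-1$ times. By induction, a set of elements is independent if and only if its intervals, together with those of the elements removed as non-loops, cover each past request at most $K-1$ times. Indeed, contraction preserves this description, truncation adds the constraint for the current request, and the new element covers no past request. So the elements removed as non-loops before the final removals are those accepted by the scan of Lemma~\ref{lem:greedy} with capacity $K-1$. If there are $n$ requests, there are at most $n-T$ such elements. Hence the offline algorithm has at most $n-T$ cache hits.

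For the lower bound, distribute $K+1$ pages among the processes, at least two to each. Every process makes $R$ sweeps through its pages, alternately forwards and backwards. The adversary chooses a uniformly random process $R$ times, each time running its next sweep. It then finishes the processes one by one, which costs $O(K)$ faults offline. Some page is always absent from the cache, so an online algorithm has at least $R/P$ expected faults.

End a phase as soon as every process has been chosen in it. The expected length of a phase is $PH_P$ sweeps. In each complete phase, the offline algorithm leaves out only the last page of the sweep that ends the phase. It faults once, on the last request of the phase, and evicts the page to be left out in the next phase. This is a different page, since sweeps alternate in direction. Thus $\E f^*\le(1+o(1))R/(PH_P)$ as $R\to\infty$, and the ratio is at least $H_P$.
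\end{proof}

\section{Conclusion}\label{sec:concl}

In this work, we have used the LIFO intervals behind the optimal offline algorithm of~\cite{BDGN19} to design online algorithms for the shared memory switch with uniform packets and push-out. We have shown that:
\begin{itemize}
\item $\LQD$ can lose a constant fraction of all packets when the optimal loss is bounded;
\item the optimal loss ratios are exactly $k$ for deterministic algorithms and $H_k$ for randomized algorithms against an oblivious adversary, where $k=\min\{N,\lceil B/2\rceil\}$;
\item in the worst case over $N$ and $B$, the optimal loss rates are $\Theta(\sqrt\delta)$ and $(1+o(1))\,\delta\ln(1/\delta)$ respectively;
\item the randomized guarantees can be achieved deterministically with $N-1$ extra cells, or combined with the throughput of $\LQD$ up to factors $1\pm\eps$ and an additive $O(B/\eps)$.
\end{itemize}
Our results do not determine the worst-case throughput ratio of $\LQD$. We also leave open the leading constant of the deterministic loss rate, which lies between $1/\sqrt2$ and $2$, and whether the guarantee of Theorem~\ref{thm:derand} can be achieved in time polynomial in $N$.

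\begin{thebibliography}{99}

\bibitem{ACN00}
D.~Achlioptas, M.~Chrobak, and J.~Noga.
Competitive analysis of randomized paging algorithms.
\emph{Theoretical Computer Science}, 234, 2000.

\bibitem{AKM08}
W.~Aiello, A.~Kesselman, and Y.~Mansour.
Competitive buffer management for shared-memory switches.
\emph{ACM Transactions on Algorithms}, 5(1), 2008.

\bibitem{AEMV24}
A.~Antoniadis, M.~Englert, N.~Matsakis, and P.~Vesel\'y.
Breaking the barrier of 2 for the competitiveness of Longest Queue Drop.
\emph{ACM Transactions on Algorithms}, 20(4), 2024. Revised version: arXiv:2012.03906.

\bibitem{BCKPV22}
N.~Bansal, C.~Coester, R.~Kumar, M.~Purohit, and E.~Vee.
Learning-augmented weighted paging.
In \emph{SODA}, 2022.

\bibitem{BGV00}
R.~D. Barve, E.~F. Grove, and J.~S. Vitter.
Application-controlled paging for a shared cache.
\emph{SIAM Journal on Computing}, 29(4), 2000.

\bibitem{Bel66}
L.~A. Belady.
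A study of replacement algorithms for a virtual-storage computer.
\emph{IBM Systems Journal}, 5(2), 1966.

\bibitem{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem.
\emph{Machine Learning}, 39(1), 2000.

\bibitem{BDGN19}
I.~Bochkov, A.~Davydow, N.~Gaevoy, and S.~I. Nikolenko.
New competitiveness bounds for the shared memory switch.
arXiv:1907.04399, 2019.

\bibitem{BMN15}
G.~S. Brodal, G.~Moruz, and A.~Negoescu.
OnlineMin: a fast strongly competitive randomized paging algorithm.
\emph{Theory of Computing Systems}, 56(1), 2015.

\bibitem{CFL94}
P.~Cao, E.~W. Felten, and K.~Li.
Application-controlled file caching policies.
In \emph{USENIX Summer Technical Conference}, 1994.

\bibitem{CL95}
M.~C. Carlisle and E.~L. Lloyd.
On the $k$-coloring of intervals.
\emph{Discrete Applied Mathematics}, 59(3), 1995.

\bibitem{DN26}
A.~Davydow and S.~Nikolenko.
New bounds on the competitive ratio of Longest Queue Drop: $1.46929591\le\mathrm{CR}(\mathrm{LQD})\le1.683652$.
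arXiv:2609.19157, 2026.

\bibitem{FN95}
U.~Faigle and W.~M. Nawijn.
Note on scheduling intervals on-line.
\emph{Discrete Applied Mathematics}, 58(1), 1995.

\bibitem{FKL91}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4), 1991.

\bibitem{G10}
M.~H. Goldwasser.
A survey of buffer management policies for packet switches.
\emph{SIGACT News}, 41(1), 2010.

\bibitem{HKM01}
E.~L. Hahne, A.~Kesselman, and Y.~Mansour.
Competitive buffer management for shared-memory switches.
In \emph{SPAA}, 2001.

\bibitem{HM89}
S.~Hart and A.~Mas-Colell.
Potential, value, and consistency.
\emph{Econometrica}, 57(3), 1989.

\bibitem{KR12}
A.~K. Katti and V.~Ramachandran.
Competitive cache replacement strategies for shared cache environments.
In \emph{IPDPS}, 2012.

\bibitem{KM03}
A.~Kesselman and Y.~Mansour.
Loss-bounded analysis for differentiated services.
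\emph{Journal of Algorithms}, 46(1), 2003.

\bibitem{KP00}
E.~Koutsoupias and C.~H. Papadimitriou.
Beyond competitive analysis.
\emph{SIAM Journal on Computing}, 30(1), 2000.

\bibitem{MS91}
L.~A. McGeoch and D.~D. Sleator.
A strongly competitive randomized paging algorithm.
\emph{Algorithmica}, 6, 1991.

\bibitem{NJ12}
K.~Nichols and V.~Jacobson.
Controlling queue delay.
\emph{Communications of the ACM}, 55(7), 2012.

\bibitem{Oxl11}
J.~Oxley.
\emph{Matroid Theory}.
Oxford University Press, second edition, 2011.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2), 1985.

\bibitem{You91}
N.~Young.
On-line caching as cache size varies.
In \emph{SODA}, 1991.

\end{thebibliography}

\end{document}
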